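# Exact low-rank tensor completion by parallel matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensors with missing entries are common in imaging and data analysis. The TMac algorithm of Xu, Hao, Yin and Su completes such a tensor by factorizing all of its unfoldings in parallel, and its limit points are known to be KKT points. We prove that the unmodified iteration converges linearly to the underlying tensor itself. Consider an incoherent $N$-way tensor with side length $I$, bounded Tucker rank and bounded condition number. With $O(I^{1+\varepsilon})$ random entries, convergence holds simultaneously for all low-rank starting points in an entrywise neighborhood whose radius does not depend on $I$, and it is stable under bounded noise. We also construct such a starting point in polynomial time. As a result, for $N\ge3$, TMac recovers the tensor exactly from $O(I^{N/2})$ uniformly sampled entries. This removes the logarithmic factors from the best polynomial-time guarantees that we know for this class of tensors.

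## 1. Introduction

A tensor is an array with several indices. Videos, hyperspectral images and seismic records are tensors whose unfoldings are often close to low-rank matrices. *Low-rank tensor completion* uses this structure to fill in entries that were not observed.

The TMac method [16] fits a low-rank factorization to every unfolding and imputes the missing entries by averaging the fits. In the experiments of [16] it needs far fewer samples than nuclear norm methods. The main theorem of that paper, Theorem 4.1, states that for fixed ranks and positive weights every limit point of the iterates is a KKT point. This gives no rate and no sample size. It also does not relate the limit to the unknown tensor: zero factors together with the zero-filled data already form a KKT point.

We strengthen the conclusion to linear convergence to the unknown tensor, under the usual incoherence and sampling assumptions and from a suitable start. Theorem 3.1 describes a region of attraction at nearly linear sample size. The iteration needs no trimming, regularization or resampling, and the start may depend arbitrarily on the data. Theorem 3.2 shows how to reach this region from $O(I^{N/2})$ entries.

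### 1.1. Notation

Let $N\ge2$, $\mathcal I=[I_1]\times\dots\times[I_N]$, $I=\max_nI_n\ge2$ and $I_{\min}=\min_nI_n$. Index sets carry the uniform probability measure, and $\operatorname{avg}$ denotes the mean. For tensors on $\mathcal I$ we thus have
$$\langle W,W'\rangle=\operatorname{avg}_\omega W(\omega)W'(\omega),\qquad \|W\|=\|W\|_F/\sqrt{|\mathcal I|}.$$
The largest absolute entry is $\|W\|_\infty$.

Once a mode $n$ is fixed, we write $\omega=(i,j)$ with $i\in[I_n]$ and $j\in\mathcal J_n=\prod_{l\ne n}[I_l]$. We identify $W$ with its mode-$n$ unfolding, whose rows $W_i=W(i,\cdot)$ are the *slices* and whose columns are the *fibers*.

**In matrix products, contraction over $i$ or $j$ is an average, while contraction over a rank index is a sum.** Singular values, traces, pseudo-inverses and operator norms follow this convention. For example, $x^\top W=\operatorname{avg}_ix(i)W_i$ and $\operatorname{tr}\Lambda=\operatorname{avg}_i\Lambda(i,i)$. An operator on $L^2([I_n])$ acts on a tensor fiber by fiber, and an operator on $L^2(\mathcal J_n)$ acts slice by slice. These two actions commute, as do actions along different modes.

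For an $I_n\times r_n$ matrix $V$ with rows $V(i)$, put $\|V\|^2=\operatorname{avg}_i|V(i)|^2$ and $\|V\|_\infty=\max_i|V(i)|$, where $|\cdot|$ is the Euclidean norm. The Tucker product is
$$[G;V_1,\dots,V_N](\omega)=\sum_aG_a\prod_nV_n(\omega_n)_{a_n},$$
abbreviated to $[G;V]$.

### 1.2. Problem formulation

The unknown tensor $M=[G;U]$ has Tucker rank $(r_1,\dots,r_N)$, with $U_n^\top U_n=\mathrm{Id}$. Let $r=\max_nr_n$. We assume that

* $\|U_n\|_\infty^2\le\mu r$ for every $n$, where $\mu\ge1$;
* the nonzero singular values of all unfoldings of $M$ lie in $[\sigma,\kappa\sigma]$.

Each index belongs to $\Omega$ independently with probability $p$. Let $\chi$ be the indicator of $\Omega$, acting by entrywise multiplication. Put $m=p|\mathcal I|$ and $d=m/I$. We observe $B=\chi(M+E)$, where $E$ is noise, and we measure the noise by
$$\nu=p^{-1/2}\|\chi E\|=\|\chi E\|_F/\sqrt m .$$
Given weights $\alpha_n>0$ with sum one, the model of [16] is, up to a constant factor,
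$$\min_{X,Y,Z}\ \sum_n\alpha_n\|X_nY_n-Z\|^2\quad\text{subject to}\quad\chi Z=B. \tag{1}$$
Here $X_n$ is $I_n\times r_n$, $Y_n$ is $r_n\times|\mathcal J_n|$, and $X_nY_n$ is folded along mode $n$.

### 1.3. Related work

Model (1) extends the matrix model of Wen, Yin and Zhang [14]. We know of no earlier recovery guarantee for TMac. For its convex counterpart, the sum of the nuclear norms of the unfoldings, Mu et al. [9] proved that order $rI^{N-1}$ Gaussian measurements are necessary.

Exact recovery is known for other algorithms. For $N=3$ and bounded $r,\mu,\kappa$, Xia and Yuan [15] use $O(\sqrt{|\mathcal I|}\log^{7/2}I+I\log^6I)$ entries. Scaled gradient descent [11] and Riemannian optimization [13] use $O(\sqrt{|\mathcal I|}\log^3I+I\log^5I)$ entries; see the recent comparison in [5, Table 1]. Barak and Moitra [1] give evidence that, with noise, efficient methods cannot lower the exponent in $I^{3/2}$.

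Two works are closest to ours. Stephan and Zhu [10] obtain *weak* recovery from $O(I^{N/2})$ uniform samples, and suggest using their estimator to initialize exact methods. Luo, Ma, Stephan and Zhu [6] show that gradient descent refines a good estimate of a symmetric third-order tensor of low CP rank using $\tilde O(I)$ additional uniform samples. Their initial estimate comes from a non-uniform design. Theorem 3.2 gives *exact* recovery from $O(I^{N/2})$ uniform samples, for every order $N\ge3$ and general Tucker cores.

### 1.4. Organization

Section 2 gives the iteration and its initialization. Section 3 states and proves the theorems. Section 4 discusses sharpness and limitations.

## 2. Algorithm

### 2.1. Alternating minimization

With fixed ranks and weights, TMac performs
$$X_n^{k+1}=Z^k(Y_n^k)^\top,\qquad Y_n^{k+1}=(X_n^{k+1})^\dagger Z^k,\qquad Z^{k+1}=B+(1-\chi)L^{k+1}, \tag{2}$$
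where $L_n^k=X_n^kY_n^k$ and $L^k=\sum_n\alpha_nL_n^k$. The last update minimizes (1) in $Z$. (The weights are missing from the explicit $Z$-update displayed in [16], but are used in its proof.) Our averaging convention only rescales the factors. It leaves $L_n^k$ and $Z^k$ unchanged.

Let $L^0$ have Tucker rank at most $(r_1,\dots,r_N)$. *Starting from $L^0$* means choosing any factorizations $X_n^0Y_n^0=L^0$ and setting $Z^0=B+(1-\chi)L^0$.

### 2.2. Initialization scheme

The scheme uses $p$, $\mu$ and the ranks. As in [6, 8, 10], it multiplies pairs of entries from a common fiber. To avoid logarithms we use a semidefinite program and Grothendieck's inequality, an idea of Guédon and Vershynin [4] from community detection. Contraction against weakly correlated vectors, as in Step 2, also appears in [17].

**Step 0.** Generate independent Poisson$(p/2)$ counts $\varrho(\omega),\varrho'(\omega)$ that vanish off $\Omega$. To do so, retain each $\omega\in\Omega$ with probability $(1-e^{-p})/p$. For a retained index, draw two independent Poisson$(p/2)$ variables conditioned on not both being zero. Set all other counts to zero. Averaged over $\Omega$, the counts have the required law.

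**Step 1.** For each mode $n$, put $\lambda=pI_n/2$ and $b=\max(1,\lfloor\lambda/4\rfloor)$. In each fiber $j$, list the indices $i$ with multiplicity $\varrho(i,j)$, in random order. Call the fiber *active* if its list has at least $2b$ terms, and then split the first $2b$ terms into consecutive pairs. This gives triples $(i_s,i_s',j_s)$ for $s=1,\dots,S$. Over symmetric kernels $\Lambda$ on $[I_n]$, maximize
$$\Phi(\Lambda)=\frac1S\sum_sB(i_s,j_s)B(i_s',j_s)\Lambda(i_s,i_s') \tag{3}$$
subject to $0\preceq\Lambda\preceq\mathrm{Id}$, $\operatorname{tr}\Lambda=r_n$ and $\Lambda(i,i)\le\mu r$ for all $i$. (Put $\Phi=0$ if $S=0$.) Let $W_n$ consist of $r_n$ leading orthonormal eigenvectors of the maximizer.

**Step 2.** Let $\chi'$ be the indicator of $\{\varrho'\ge1\}$, let $p'=1-e^{-p/2}$, and form the matrix with rows
$$A_n(i)=\frac1{p'}\operatorname{avg}_j\ \chi'(i,j)B(i,j)\bigotimes_{l\ne n}W_l(j_l).$$
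Let $\hat P_n$ project onto the span of its $r_n$ leading left singular vectors.

**Step 3.** Put $L^0=\hat P_1\cdots\hat P_N(B/p)$.

### 2.3. Pseudocode

> **Algorithm 1.**
> **Input:** $\Omega$, $B$, $p$, $\mu$, the ranks $r_n$ and the weights $\alpha_n$.
> 1. Compute $L^0$ by Steps 0–3.
> 2. Starting from $L^0$, apply (2) for $k=0,1,\dots$, always with the whole set $\Omega$.

## 3. Convergence analysis

Throughout, $C,c,C_1,c_1,\dots$ and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and depend only on $N,r,\mu,\kappa$ and $\min_n\alpha_n$. Our results are the following two theorems.

**Theorem 3.1.** *There are constants $C_1,C_2,c_1$ with the following property. Suppose $d\ge C_1\log I$, and set*
$$q=\left\lceil\frac{4\log I}{\log(d/\log I)}\right\rceil,\qquad\delta=C_1^{-q}.$$
*With probability at least $1-CI^{-10}$, the following holds simultaneously for all $E$ with $\|\chi E\|_\infty\le\delta\|M\|$ and all $L^0$ of Tucker rank at most $(r_1,\dots,r_N)$ with $\|L^0-M\|_\infty\le\delta\|M\|$. The iteration (2) started from $L^0$ satisfies, for all $k\ge0$,*
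$$\|Z^k-M\|+\max_n\|X_n^kY_n^k-M\|\le C_2(1-c_1p)^k\|L^0-M\|_\infty+C_2\nu. \tag{4}$$

If $m\ge I^{1+\varepsilon}$ with $\varepsilon>0$ fixed, then $q$ is bounded, so $\delta$ is bounded below independently of the dimensions.

**Theorem 3.2.** *There is an absolute constant $A$, and for each $\varepsilon>0$ there are constants $C_\varepsilon,c_\varepsilon$ depending also on $\varepsilon$, with the following property. Suppose that*
$$m\ge A\kappa^2(\mu r)^{N/2+1}\sqrt{I_1\cdots I_N}+C_\varepsilon I^{1+\varepsilon}, \tag{5}$$
*and that $E$ is a fixed tensor with $\|E\|_\infty\le c_\varepsilon\|M\|$. Then, with probability at least $1-CI^{-10}-Ce^{-cI_{\min}}$, Algorithm 1 satisfies $\|L^0-M\|_\infty\le\delta\|M\|$ and (4). In particular, if $E=0$, then $Z^k$ and all the products $X_n^kY_n^k$ converge linearly to $M$.*

For equal side lengths and $N\ge3$, the choice $\varepsilon=1/4$ gives sample size $O(I^{N/2})$.

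The descent estimate below is essentially that of [14, 16], and condition (S2) is the tangent space condition introduced for matrices by Candès and Recht [2]. The main difficulty is to keep the iterates incoherent without trimming. This is commonly done by leave-one-out arguments [7, 13], which restrict how the start may depend on $\Omega$. We instead derive a deterministic inequality for the error in each slice, and close it using the expansion of the sampling pattern.

We use three standard results.

* **Chernoff's inequality** [12]. Consider independent positive semidefinite $D\times D$ matrices of norm at most $\rho$, whose sum has mean between $a\,\mathrm{Id}$ and $a'\,\mathrm{Id}$. The sum lies between $(a/2)\mathrm{Id}$ and $2a'\,\mathrm{Id}$, except with probability $2De^{-a/(8\rho)}$.
* **Bernstein's inequality** [12]. Let $\Xi_s$ be independent centered $D_1\times D_2$ matrices of norm at most $\rho$. Suppose that $\sum\mathbb E\,\Xi_s\Xi_s^\top$ and $\sum\mathbb E\,\Xi_s^\top\Xi_s$ have norm at most $v$. Then $\sum\Xi_s$ has norm at most $2(\sqrt{vu}+\rho u)$, except with probability $(D_1+D_2)e^{-u}$.
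* **Grothendieck's inequality** [3, 4]. For a real matrix $(\Xi_{ii'})$ and vectors $x_i,y_{i'}$ of length at most one, $|\sum\Xi_{ii'}\langle x_i,y_{i'}\rangle|$ is at most twice its maximum over scalars $x_i,y_{i'}\in\{\pm1\}$.

By scaling we assume $\sigma=1$, so that $\|M\|\asymp1$. In mode $n$ write $M=U_n\Gamma_n$. Then
$$\mathrm{Id}\preceq\Gamma_n\Gamma_n^\top\preceq\kappa^2\mathrm{Id},\qquad|\Gamma_n(j)|^2\le\kappa^2(\mu r)^{N-1},\qquad\|M\|_\infty^2\le\beta:=\kappa^2(\mu r)^N. \tag{6}$$
Let $P_n^\star=U_nU_n^\top$ and $P_n^\perp=\mathrm{Id}-P_n^\star$. The kernel of $P_n^\star$ is bounded by $\mu r$, so every tensor $W$ satisfies
$$|(P_n^\star W)(i,j)|\lesssim\operatorname{avg}_{i'}|W(i',j)|,\qquad\|(P_n^\star W)_i\|\lesssim\|W\|. \tag{7}$$

We begin with the properties of $\Omega$. Let $\mathbb T$ be the linear space of tensors
$$\xi=[H;U]+\sum_n[G;U_1,\dots,U_n',\dots,U_N],$$
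where $H$ and the matrices $U_n'$ are arbitrary. Give each pair $(n,i)$ the mass $1/I_n$, so that $\|a\|_1=\sum_n\operatorname{avg}_i|a(n,i)|$ for a function $a$ on these pairs. Define
$$(\mathcal Ka)(n,i)=\frac1p\operatorname{avg}_j\ \chi(i,j)\sum_{l\ne n}a(l,j_l).$$

**Lemma 3.3.** *If $C_1$ is large and $d\ge C_1\log I$, then with probability at least $1-CI^{-10}$:*

* **(S1)** $\operatorname{avg}_j\chi(i,j)\le2p$ *for every $n$ and $i$;*
* **(S2)** $\|\chi\xi\|^2\ge(p/2)\|\xi\|^2$ *for every $\xi\in\mathbb T$;*
* **(S3)** $\|\mathcal K^qa\|_\infty\le(6N)^q\|a\|_1$ *for every $a$.*

*Proof.* Each slice contains at least $d$ samples in expectation, so Chernoff's inequality gives (S1).

In the definition of $\xi$ we may take $U_n^\top U_n'=0$. The summands are then orthogonal, and (6) gives $\|\xi\|^2\ge|H|^2+\sum_n\|U_n'\|^2$. Since $\|U_n'\|_\infty^2\le I\|U_n'\|^2$, we get $\|\xi\|_\infty^2\lesssim I\|\xi\|^2$. Thus $\|\chi\xi\|^2$ is a sum of independent nonnegative quadratic forms on $\mathbb T$, each of norm $O(I/|\mathcal I|)=O(p/d)$, and its mean is $p\|\xi\|^2$. As $\dim\mathbb T\lesssim I$, Chernoff's inequality gives (S2).

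For $l\ne n$, the $(n,l)$ block of $\mathcal K$ has kernel
$$K_{nl}(i,i')=\frac{I_nI_l}m\,\#\{\omega\in\Omega:\omega_n=i,\ \omega_l=i'\},$$
whose mean is $1$. The operator norm of $K_{nl}-1$ is the ordinary spectral norm of $(K_{nl}-1)/\sqrt{I_nI_l}$. Bernstein's inequality applies to this matrix with $\rho=v=1/d$ and gives
$$\|K_{nl}-1\|_{\rm op}\le C\sqrt{(\log I)/d}\le((\log I)/d)^{1/4}\le I^{-1/q}.$$

Write $\mathcal K=\mathcal K_0+\mathcal K_1$ with $\mathcal K_0=\mathbb E\mathcal K$. Then $\|\mathcal K_1\|_{2\to2}\le NI^{-1/q}$. Since $\|a\|_\infty\le\sqrt I\|a\|_2$ and $\|a\|_2\le\sqrt I\|a\|_1$, it follows that $\|\mathcal K_1^q\|_{1\to\infty}\le N^q$. Also $\|\mathcal K_0\|_{1\to\infty}\le1$. By (S1) and symmetry, $\|\mathcal K\|_{\infty\to\infty}\le2N$ and $\|\mathcal K_1\|_{1\to1}\le3N$. The identity
$$\mathcal K^q=\mathcal K_1^q+\sum_{t=0}^{q-1}\mathcal K^t\mathcal K_0\mathcal K_1^{q-1-t}$$
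now gives $\|\mathcal K^q\|_{1\to\infty}\le N^q+q(3N)^{q-1}\le(6N)^q$. ∎

The rest of the argument for Theorem 3.1 is deterministic. Let $P_n^k$ be the orthogonal projector onto the column space of $X_n^k$, and $Q_n^k$ the one onto the row space of $Y_n^k$. Thus $L_n^{k+1}=P_n^{k+1}Z^k$. Define
$$R_n^k=Z^k-L_n^k,\qquad R^k=\sum_n\alpha_nR_n^k=\chi(M+E-L^k),\qquad F_k=\sum_n\alpha_n\|R_n^k\|^2.$$
Note that $R^k$ is supported on $\Omega$ and that $\|R^k\|^2\le F_k$.

**Lemma 3.4.** *The sequence $F_k$ is nonincreasing, and*
$$Q_n^kL_n^{k+1}=Q_n^kZ^k,\qquad\|L_n^{k+1}-L_n^k\|\le2\|R_n^k\|. \tag{8}$$
*For $k\ge1$,*
$$\gamma_k^2:=\sum_n\alpha_n\big(\|P_n^kR_n^k\|^2+\|Q_n^kR_n^k\|^2\big)\le F_{k-1}-F_{k+1}. \tag{9}$$

*Proof.* The unfolding of $Q_n^kZ^k$ is $X_n^{k+1}(Y_n^k(Y_n^k)^\top)^\dagger Y_n^k$, so this tensor is fixed by $P_n^{k+1}$. This proves the identity in (8). It also gives
$$\|Z^k-L_n^{k+1}\|^2\le\|Z^k-Q_n^kZ^k\|^2=\|R_n^k\|^2-\|Q_n^kR_n^k\|^2,$$
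and hence the inequality in (8).

The tensors $Z^k-Z^{k+1}$ and $R^{k+1}$ have disjoint supports, so $\sum_n\alpha_n\|Z^k-L_n^{k+1}\|^2=F_{k+1}+\|Z^k-Z^{k+1}\|^2$. Therefore
$$F_k-F_{k+1}\ge\|Z^k-Z^{k+1}\|^2+\sum_n\alpha_n\|Q_n^kR_n^k\|^2.$$
Add this inequality at $k-1$ and at $k$, and use $P_n^kR_n^k=P_n^k(Z^k-Z^{k-1})$, to obtain (9). ∎

From now until the end of the proof of Theorem 3.1, assume (S1)–(S3) and the hypotheses on $E$ and $L^0$. Since $F_0=\|\chi(M+E-L^0)\|^2$, condition (S1) gives, for all $k$,
$$F_k\le F_0\lesssim p\big(\|L^0-M\|_\infty^2+\nu^2\big)\lesssim p\delta^2,\qquad e_k:=\sqrt{F_k/p}+\nu\lesssim\delta. \tag{10}$$

Put $V_n^k=P_n^kU_n$ and $D_n^k=U_n-V_n^k$. Call the index $k$ *regular* if $\max_n\|D_n^k\|_\infty\le\eta$. Here $\eta$ is a small constant, fixed so that the absorptions below are valid. We then take $C_1$ large, so that in particular $\delta\le\eta$. No implicit constant depends on $\eta$, $\delta$ or $q$. We drop the index $k$ when it is fixed.

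**Lemma 3.5.** *Let $k$ be regular and put $T=P_1\cdots P_NZ$. Then $T=[G+H;V]$ for some $H$, and*
$$\|Z-T\|+\max_n\|L_n-T\|\lesssim\sqrt F,\qquad\|T-M\|+|H|+\sum_n\|D_n\|\lesssim e, \tag{11}$$
$$|(T-M)(\omega)|\lesssim e+\sum_n|D_n(\omega_n)|. \tag{12}$$
*Consequently $Z^k$, $L_n^k$ and $L_n^{k+1}$ are all within $O(e_k)$ of $M$ in the norm $\|\cdot\|$.*

*Proof.* We have $\|Z-T\|\le\sum_n\|(\mathrm{Id}-P_n)Z\|\le\sum_n\|R_n\|$. This gives the first bound in (11).

Since $V_n^\top V_n=\mathrm{Id}-D_n^\top D_n\succeq\frac12\mathrm{Id}$, the columns of $V_n$ form a basis of the range of $P_n$. So $T$ has the stated form. The identities
$$P_1\cdots P_N(T-M)=[H;V],\qquad(\mathrm{Id}-P_n)(M-T)=D_n\Gamma_n$$
show that $|H|+\sum_n\|D_n\|\lesssim\|T-M\|$. By (S1), every tensor $\zeta$ therefore satisfies the implication
$$|\zeta(\omega)|\lesssim\eta\Big(|H|+\sum_n|D_n(\omega_n)|\Big)\ \text{ for all }\omega\quad\Longrightarrow\quad\|\zeta\|+p^{-1/2}\|\chi\zeta\|\lesssim\eta\|T-M\|. \tag{13}$$

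Expand $T=[G+H;U-D]$ as $M+\xi+\zeta$, where $\xi\in\mathbb T$ is the part linear in $(H,D_1,\dots,D_N)$. Every term of $\zeta$ contains at least two of these factors, so (13) applies. By (S2),
$$\|\chi(T-M)\|\ge\sqrt{p/2}\,\big(\|T-M\|-\|\zeta\|\big)-\|\chi\zeta\|\ge\tfrac12\sqrt p\,\|T-M\|$$
for small $\eta$. On the other hand, $\|\chi(T-M)\|\le\|T-Z\|+\|\chi E\|\lesssim\sqrt p\,e$. This proves (11), and the same expansion gives (12). The last assertion follows from (8) and $\sqrt F\le e$. ∎

The next lemma gives the rate at regular indices.

**Lemma 3.6.** *If $k\ge1$ is regular, then $(1+cp)F_{k+1}\le F_{k-1}+Cp^2\nu^2$.*

*Proof.* Let $\Delta_n=D_n(V_n^\top V_n)^{-1}V_n^\top$, acting along mode $n$. Then $\Delta_nV_n=D_n$ and $\|\Delta_n\|_{\rm op}\lesssim\min(e,\eta)$. Expanding $M=[G;V+D]$ gives
$$M=[G;V]+\sum_l\Delta_lT+\zeta,$$
where every term of $\zeta$ again contains at least two of $H,D_1,\dots,D_N$. By (13), $\|\chi\zeta\|\lesssim\eta\sqrt p\,e$. For each $n$,
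$$M-L_n=\Big([G;V]-L_n+\sum_{l\ne n}\Delta_lT\Big)+\Delta_nL_n+\Delta_n(T-L_n)+\zeta.$$
The first term is fixed by $P_n$ and the second by $Q_n$. By (11), both have norm $O(e)$, and the third has norm $O(\eta\sqrt F)$. The fourth does not depend on $n$, so it pairs only with the averaged residual:
$$\sum_n\alpha_n\langle R_n,\zeta\rangle=\langle R,\chi\zeta\rangle.$$
Hence
$$F=\sum_n\alpha_n\langle R_n,M-L_n\rangle+\langle R,\chi E\rangle\lesssim\gamma e+\eta F+\sqrt{pF}\,(\eta e+\nu).$$
Substitute $e=\sqrt{F/p}+\nu$, absorb the terms $\eta F$, and apply Young's inequality. This gives $pF_k\lesssim\gamma_k^2+p^2\nu^2$. Now use (9) and $F_{k+1}\le F_k$. ∎

It remains to prove that every index is regular. For this purpose define the slice errors
$$a_k(n,i)=\sum_{l=1}^N\alpha_l\big\|(P_n^\perp L_l^k)_i\big\|^2,$$
where all slices are taken in mode $n$.

**Lemma 3.7.** *Suppose $\max_l\|L_l^k-M\|\le\theta\le\frac12$. Then the mode-$n$ unfolding of $L_n^k$ has rank $r_n$, its nonzero singular values are at least $\frac12$, and $P_n^k,Q_n^k$ project onto its column and row spaces. Moreover,*
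$$\|a_k\|_1\le N\theta^2,\qquad|D_n^k(i)|^2\lesssim a_k(n,i)+\theta^2. \tag{14}$$

*Proof.* The first statements follow from Weyl's inequality, since $X_nY_n$ has inner dimension $r_n$. The bound on $\|a_k\|_1$ follows from $P_n^\perp M=0$.

Next, $P_n=L_nL_n^\dagger$, so $P_n^\perp D_n=-(P_n^\perp L_n)L_n^\dagger U_n$. Row $i$ of this matrix has length at most $2\|(P_n^\perp L_n)_i\|\lesssim\sqrt{a_k(n,i)}$. Every row of $P_n^\star D_n$ has length $O(\|D_n\|)$, and
$$\|D_n\|\le\|D_n\Gamma_n\|=\|(\mathrm{Id}-P_n)(M-L_n)\|\le\theta.$$
Adding the two parts of $D_n$ proves (14). ∎

The following lemma is the key estimate. Both the damping of a slice and its coupling to other slices have order $p$, although a single step may move the iterates by order $\sqrt p\,\delta$.

**Lemma 3.8.** *If $k$ is regular, then at every pair $(n,i)$,*
$$(1+cp)\,a_{k+1}\le a_k+Cp\,(\mathcal Ka_k+\delta^2). \tag{15}$$

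*Proof.* By Lemma 3.5 and (10), Lemma 3.7 applies at both $k$ and $k+1$ with $\theta=O(\delta)$. Fix $n$, and write $Q=Q_n^k$, $P^\star=P_n^\star$ and $P^\perp=P_n^\perp$.

*Step 1: sampling the current row space.* We claim that
$$\|\chi_iy\|\asymp\sqrt p\,\|y\|\qquad\text{for every $i$ and every $y$ in the range of }Q. \tag{16}$$
Write $y=x^\top L_n$ with $\|x\|\le2\|y\|$. Split $y=y_0+y_1+y_2$, where
$$y_0=x^\top M,\qquad y_1=x^\top(T-M),\qquad y_2=x^\top(L_n-T).$$
By (6) and (10)–(12),
$$\|y_0\|_\infty\lesssim\|y\|,\qquad\|y_1\|_\infty\lesssim\eta\|y\|,\qquad\|y_2\|\lesssim\sqrt p\,\delta\|y\|.$$
With (S1), these give the upper bound in (16), and also $\|\chi_i(y_1+y_2)\|\lesssim\eta\sqrt p\|y\|$.

The tensor whose $i$th slice is $y_0$ and whose other slices vanish belongs to $\mathbb T$. So (S2) gives $\|\chi_iy_0\|\ge\sqrt{p/2}\,\|y_0\|$. Since $\|y_0\|\ge(1-C\eta)\|y\|$, the lower bound follows.

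*Step 2: the imputation.* Fix $i$ and put
$$v=(P^\perp L)_i,\quad w=(P^\perp Z)_i,\quad g=(P^\star R)_i,\quad h=\big(P^\star(M-L)+E\big)_i,$$
$$z=\|(\mathrm{Id}-Q)w\|,\qquad\Theta=\|\chi_ih\|^2+p\delta^2.$$
We have $R_i=\chi_i(h-v)$ and $w=v+R_i-g$. Thus
$$w+g=(1-\chi_i)v+\chi_ih. \tag{17}$$

By (7) and (10), $\|g\|\lesssim\sqrt p\,\delta$. By (16), $\|Q\chi_{i'}\|_{\rm op}=\|\chi_{i'}Q\|_{\rm op}\lesssim\sqrt p$ for all $i'$. As $R$ is supported on $\Omega$, this gives $\|QR\|\lesssim\sqrt p\,\|R\|\lesssim p\delta$. Applying (7) to $QR$ yields the stronger bound $\|Qg\|\lesssim p\delta$.

By (17), $\chi_iw=\chi_i(h-g)$, so $\|\chi_iw\|^2\lesssim\Theta$. By (16), $\sqrt p\|Qw\|\lesssim\|\chi_iw\|+z$. Hence
$$p\|w\|^2\lesssim z^2+\Theta. \tag{18}$$
It follows that
$$|\langle w,g\rangle|\le\|w\|\|Qg\|+z\|g\|\lesssim\sqrt p\,\delta\,(z+\sqrt\Theta).$$
Convexity gives $\|v\|^2\le a_k(n,i)$. The two terms on the right of (17) are orthogonal, so Young's inequality gives
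$$\|w\|^2\le\|w+g\|^2+2|\langle w,g\rangle|\le a_k(n,i)+\frac{\alpha_n}4z^2+C\Theta. \tag{19}$$

*Step 3: the factor updates.* For $l\ne n$ we have $(P^\perp L_l^{k+1})_i=P_l^{k+1}w$, whose norm is at most $\|w\|$.

For $l=n$, let $y=(P^\perp L_n^{k+1})_i$. By (8), $Qy=Qw$. Also $y$ lies in the row space of $L_n^{k+1}$, so $y=x^\top L_n^{k+1}$ with $\|x\|\le2\|y\|$. Since $QL_n^k=L_n^k$, (8) and (10) give
$$\|(\mathrm{Id}-Q)y\|\le\|x\|\,\|L_n^{k+1}-L_n^k\|\lesssim\sqrt p\,\delta\|y\|.$$
Therefore $\|y\|^2\le(1+Cp\delta^2)\|Qw\|^2$. Summing over $l$ with weights $\alpha_l$,
$$a_{k+1}(n,i)\le(1+Cp\delta^2)\|w\|^2-\alpha_nz^2.$$
For small $\delta$, (18) and (19) now imply both
$$a_{k+1}(n,i)\le a_k(n,i)-\frac{\alpha_n}2z^2+C\Theta\qquad\text{and}\qquad p\,a_{k+1}(n,i)\lesssim z^2+\Theta.$$
Adding a small multiple of the second inequality to the first gives
$$(1+cp)a_{k+1}(n,i)\le a_k(n,i)+C\Theta.$$

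*Step 4: bounding $\Theta$.* Split $h=(P^\star(M-T))_i+(P^\star(T-L))_i+E_i$. By (7), (10), (11) and (S1), the last two terms contribute $O(\sqrt p\,\delta)$ to $\|\chi_ih\|$. For the first term, (7), (11), (12) and (14) give
$$|(P^\star(M-T))(i,j)|^2\lesssim\delta^2+\sum_{l\ne n}|D_l(j_l)|^2\lesssim\delta^2+\sum_{l\ne n}a_k(l,j_l).$$
Multiply by $\chi(i,j)$ and average over $j$. We obtain $\Theta\lesssim p\big((\mathcal Ka_k)(n,i)+\delta^2\big)$, which proves (15). ∎

### Proof of Theorem 3.1

We show by induction that every index is regular. Since $P_n^\perp L^0=P_n^\perp(L^0-M)$, (7) gives $\|a_0\|_\infty\lesssim\delta^2$. By Lemma 3.7, the index $0$ is regular when $C_1$ is large.

Suppose that $0,\dots,k$ are regular. Then (15) holds at these indices, and Lemma 3.7 applies at $0,\dots,k+1$ with $\theta=O(\delta)$. Put
$$\mathcal A_t=\max_{0\le s\le k+1}\|\mathcal K^ta_s\|_\infty,\qquad0\le t\le q.$$
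By (S3) and (14), $\mathcal A_q\lesssim(6N)^q\delta^2$.

The operator $\mathcal K$ preserves pointwise inequalities and satisfies $\|\mathcal K\|_{\infty\to\infty}\le2N$. Applying $\mathcal K^t$ to (15) gives, for $t<q$ and $s\le k$,
$$(1+cp)\|\mathcal K^ta_{s+1}\|_\infty\le\|\mathcal K^ta_s\|_\infty+Cp\big(\mathcal A_{t+1}+(2N)^t\delta^2\big).$$
Iterate in $s$, using $\sum_{s\ge1}(1+cp)^{-s}=1/(cp)$ and $\|\mathcal K^ta_0\|_\infty\lesssim(2N)^t\delta^2$. The result is
$$\mathcal A_t\le C\big(\mathcal A_{t+1}+(2N)^t\delta^2\big).$$
Descending from $t=q-1$ to $t=0$ yields $\mathcal A_0\le C_3^q\delta^2$. By (14),
$$\max_n\|D_n^{k+1}\|_\infty^2\le C_4^q\delta^2=(C_4/C_1^2)^q,$$
where $C_3$ and $C_4$ do not depend on $k$, $q$ or $C_1$. For large $C_1$ the right side is at most $\eta^2$. Thus $k+1$ is regular.

Lemma 3.6 now holds for all $k\ge1$. Together with the monotonicity of $F_k$, it gives
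$$F_k\le(1+cp)^{-\lfloor k/2\rfloor}F_0+Cp\nu^2.$$
By (10), $e_k\lesssim(1-c_1p)^k\|L^0-M\|_\infty+\nu$. The last assertion of Lemma 3.5 gives (4). ∎

We turn to the initialization. Its first step only has to reach constant accuracy, which is why no logarithm appears in (5). Write $\tau=\|E\|_\infty$.

**Lemma 3.9.** *Under the hypotheses of Theorem 3.2, with probability at least $1-Ce^{-cI_{\min}}$, for every $n$,*
$$\|W_n\|_\infty^2\le2\mu r,\qquad U_n^\top W_nW_n^\top U_n\succeq\tfrac12\mathrm{Id}.$$

*Proof.* Fix $n$. In this proof $c_0$ and $C_0$ denote absolute constants.

Fibers are active independently, with probability $\pi=\mathbb P(\mathrm{Poisson}(\lambda)\ge2b)$. If $\lambda<8$, then $b=1$ and $\pi\ge e^{-8}\lambda^2/2$. Otherwise $b\ge\lambda/8$, and Chebyshev's inequality gives $\pi\ge\frac12$. Since $\lambda|\mathcal J_n|=m/2$ and $m^2\ge|\mathcal I|$, we obtain
$$\pi|\mathcal J_n|\ge c_0I_{\min},\qquad b\pi|\mathcal J_n|\ge c_0I_n\min(m^2/|\mathcal I|,\,d).$$
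Apply Chernoff's inequality to the number of active fibers and to the sum of $\Gamma_n(j)\Gamma_n(j)^\top$ over them. By (6), except with probability $Ce^{-cI_{\min}}$,
$$S\ge\frac{c_0}2I_n\min(m^2/|\mathcal I|,\,d),\qquad\tfrac14\mathrm{Id}\preceq\Psi:=\frac1S\sum_s\Gamma_n(j_s)\Gamma_n(j_s)^\top\preceq4\kappa^2\mathrm{Id}. \tag{20}$$

Condition on the lengths of all the lists, and assume (20). The indices $i_s,i_s'$ are then independent and uniform on $[I_n]$. Let $\Phi_0$ be (3) with $M$ in place of $B$. Its conditional mean is
$$\bar\Phi(\Lambda)=\operatorname{tr}(\Psi\,U_n^\top\Lambda U_n).$$

First take $\Lambda(i,i')=x(i)y(i')$ with sign vectors $x,y$. The summands of $\Phi_0$ are bounded by $\beta$. By (6) and (20), their average second moment is
$$S^{-1}\sum_s|\Gamma_n(j_s)|^4\le\kappa^2(\mu r)^{N-1}\operatorname{tr}\Psi\le4\kappa^2\beta.$$
Apply Bernstein's inequality with $u=3I_n$ and take a union bound over the $4^{I_n}$ pairs $(x,y)$. The failure probability is at most $2e^{-I_n}$.

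A feasible $\Lambda$ is a Gram matrix of vectors of squared length at most $\mu r$. Grothendieck's inequality therefore gives, for all feasible $\Lambda$,
$$|\Phi_0(\Lambda)-\bar\Phi(\Lambda)|\le C_0\,\mu r\Big(\kappa\sqrt{\beta I_n/S}+\beta I_n/S\Big).$$
This is at most $1/128$ once $S/I_n$ exceeds a large absolute multiple of $\kappa^4(\mu r)^{N+2}$. By (5) and (20), that holds for large $A$ and $C_\varepsilon$. Also $|\Phi-\Phi_0|\le\mu r(2\sqrt\beta\,\tau+\tau^2)\le1/128$ on the feasible set, for small $c_\varepsilon$.

The projector $P_n^\star$ is feasible. Hence every feasible $\Lambda$ whose value is within $1/32$ of the maximum satisfies
$$\operatorname{tr}\big(\Psi(\mathrm{Id}-U_n^\top\Lambda U_n)\big)=\bar\Phi(P_n^\star)-\bar\Phi(\Lambda)\le\tfrac1{16}.$$
In particular, the program need only be solved approximately. The matrix $\mathrm{Id}-U_n^\top\Lambda U_n$ is positive semidefinite, so by (20) its trace is at most $\frac14$.

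By the variational characterization of eigenvalues, the $r_n$ leading eigenvalues of $\Lambda$ are each at least $\frac34$, and their sum is at least $r_n-\frac14$. Since $\operatorname{tr}\Lambda=r_n$, all other eigenvalues are at most $\frac14$. Thus
$$\tfrac34W_nW_n^\top\preceq\Lambda\preceq W_nW_n^\top+\tfrac14\mathrm{Id}.$$
The diagonal of the left inequality gives the first claim. The right inequality and $U_n^\top\Lambda U_n\succeq\frac34\mathrm{Id}$ give the second. ∎

### Proof of Theorem 3.2

Put $\theta=\tau+\sqrt{(\log I)/d}$. For large $C_\varepsilon$ we have $d/\log I\ge\max(C_1,I^{\varepsilon/2})$. Hence $q\le\lceil8/\varepsilon\rceil$ and $\delta\ge C_1^{-\lceil8/\varepsilon\rceil}$. By increasing $C_\varepsilon$ and decreasing $c_\varepsilon$, we can make $\theta$ an arbitrarily small multiple of this lower bound. Theorem 3.1 holds simultaneously for all admissible starts, so it suffices to prove $\|L^0-M\|_\infty\lesssim\theta$.

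Condition on $\varrho$ and the random orders in Step 1, and assume the conclusion of Lemma 3.9. Since $E$ is fixed, this determines the matrices $W_l$. The entries of $\chi'$ remain independent Bernoulli variables with parameter $p'\ge p/3$. The mean of $A_n(i)$ is $U_n(i)\tilde G_n+O(\tau)$, where
$$\tilde G_n=G_{(n)}\bigotimes_{l\ne n}(U_l^\top W_l)$$
and $G_{(n)}$ is the mode-$n$ unfolding of the core. By Lemma 3.9, the $r_n$ singular values of $\tilde G_n$ lie in $[2^{-N},\kappa]$.

Each entry of $A_n(i)$ is a sum of independent terms of size $O(1/d)$ and total variance $O(1/d)$. By Bernstein's inequality, except with probability $CI^{-10}$,
$$\max_{n,i}|A_n(i)-U_n(i)\tilde G_n|\lesssim\theta.$$

Let $\hat V_n$ contain the $r_n$ leading left singular vectors of $A_n$. By Weyl's inequality the corresponding singular values are bounded below, so $\hat V_n=A_nO_n$ with $\|O_n\|_{\rm op}\lesssim1$. The square matrix $J_n=\tilde G_nO_n$ then satisfies $\|\hat V_n-U_nJ_n\|_\infty\lesssim\theta$. Orthonormality of $\hat V_n$ gives $J_n^\top J_n=\mathrm{Id}+O(\theta)$, and hence $J_nJ_n^\top=\mathrm{Id}+O(\theta)$. It follows that the kernels of $\hat P_n=\hat V_n\hat V_n^\top$ and $P_n^\star$ differ entrywise by $O(\theta)$.

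These kernels are bounded, so the kernels of their products over all modes also differ by $O(\theta)$. By (S1), $\operatorname{avg}|B|/p\lesssim1$ and $\operatorname{avg}|\chi E|/p\le2\tau$. Therefore
$$\|L^0-P_1^\star\cdots P_N^\star(\chi M/p)\|_\infty\lesssim\theta.$$

Finally, $P_1^\star\cdots P_N^\star(\chi M/p)=[\hat G;U]$, where $\hat G$ has unconditional mean $G$. Each entry of $\hat G$ is a sum of independent terms of size $O(1/m)$ and total variance $O(1/m)$. Bernstein's inequality gives $|\hat G-G|\lesssim\theta$, except with probability $CI^{-10}$. A union bound over the exceptional events gives $\|L^0-M\|_\infty\lesssim\theta$ with the stated probability. ∎

## 4. Discussions

We have shown that TMac converges linearly to the underlying tensor from a region that can be reached with $O(I^{N/2})$ uniform samples. Two features of Theorem 3.1 have the optimal order.

The first is the sample size $m\ge C_1I\log I$. For equal side lengths and $m\le\frac12I\log I$, some slice contains no sample with probability tending to one, and then $M$ is not determined by the data.

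The second is the time scale $1/p$. Take $E=0$ and $L^0=(1-s)M$ with $0<s\le1$. Since $L^{k+1}$ is an average of orthogonal projections of $Z^k$, we have $\|Z^{k+1}\|^2\le\|B\|^2+\|Z^k\|^2$. Under (S1), this gives
$$\|Z^k\|^2\le(1-s)^2\|M\|^2+2(k+1)p\|M\|_\infty^2.$$
Hence $\|Z^k-M\|\le\frac s2\|M\|$ requires
$$k+1\ge\frac{s\|M\|^2}{8p\|M\|_\infty^2}.$$
When $m\ge I^{1+\varepsilon}$, a small constant $s$ is admissible in Theorem 3.1. So the factor $1-c_1p$ in (4) cannot be improved beyond the value of $c_1$. In particular, TMac runs in polynomial time but needs more iterations than the gradient methods of [11, 13], whose steps are scaled by $1/p$.

Our results assume more than the KKT theorem of [16], which applies to arbitrary data and starts. They require the true ranks and fixed weights, and they do not cover the zero-filled start or the rank-adjusting schemes. The gain in sample size over [11, 13, 15] concerns bounded $r,\mu,\kappa$ and shapes with $\sqrt{|\mathcal I|}\ge I^{1+\varepsilon}$. We have not optimized the dependence on $r$, $\mu$ and $\kappa$.
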